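# Optimal quantum calibration for high-order thermal Gaussian energies under a photon cap

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree-$n$ polynomial energy of a thermal Gaussian source is estimated from $N$ copies that have crossed a pure-loss channel. The source covariance has a known positive floor, and the transmissivity is unknown within a fixed nondegenerate compact subinterval of $(0,1)$. For calibration by counting $M$ single photons, Schubr proved that the worst-polynomial minimax relative squared error has the large-$n$ form $1-e^{-x}e^{-y}$, where $x$ and $y$ are explicit multiples of $n^2/N$ and $n^2/M$. We determine this risk over all quantum protocols that send at most $M$ photons through the channel, allowing entanglement, feedback and joint processing of the source. Uniformly in both budgets and in the floor, it equals $1-e^{-x}\Phi(y)+o(1)$, where $\Phi(y)=e^{-y/2}\,\mathbb E\operatorname{sech}(\sqrt y\,G)$ and $G$ is standard normal. Since $\Phi(y)>e^{-y}$ for $y>0$, photon counting is strictly suboptimal at the critical scale, and the large-$y$ calibration exponent is halved. One round of $M$ modes, each holding at most one photon, attains the limit with the help of an ancilla. The counting law is the exact optimum for protocols without photon-number coherence. We also give the optimal deterministic allocation, and two-sided bounds when only the mean photon number is constrained.

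**Keywords.** Quantum estimation; thermal Gaussian states; pure-loss channel; adaptive protocols; minimax risk.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

Loss with transmissivity $\eta$ multiplies a homogeneous energy of degree $n$ by $\eta^n$. Undoing this factor takes a calibration budget of order $n^2$ photons. At that scale the relative error is of order one, so the risk depends on the whole distribution of the calibration error. Probes with equal Fisher information may then perform differently.

We consider a source with occupation covariance $A\succeq aI$ and a pure-loss channel with $\eta\in[l,h]\subset(0,1)$, where $l<h$. There are $N$ attenuated source copies, and at most $M$ further photons may be sent through the channel. Put

$$x=\Big(1+\frac1{la}\Big)\frac{n^2}{N},\qquad y=\frac{1-l}{l}\,\frac{n^2}{M}.$$

Schubr [11, Theorem 2.1] found the limiting minimax risk $1-e^{-x-y}$ when the $M$ photons are sent singly and counted.

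We optimize over the calibration protocol as well. As $n\to\infty$, the risk is

$$1-e^{-x}\Phi(y)+o(1),\qquad \Phi(y)=e^{-y/2}\,\mathbb E\operatorname{sech}(\sqrt y\,G),\quad G\sim N(0,1).$$

With the same $N$ and $M$, this is strictly below the counting risk whenever $x<\infty$ and $0<y<\infty$. No adaptive or entangled protocol within the photon cap does better. The improvement is of order $y^2$ for small $y$. For large $y$ it approaches a factor of two in calibration photons. It needs coherence between photon numbers, and disappears if the channel adds an independent uniform phase in each round.

The attaining probe spreads its photon number over a window much wider than $\sqrt M$. Once the lost photons are identified, the receiver holds a pure state that is locally a Gaussian wave packet. We measure it with an observable that outperforms any function of position. For the lower bound we Fourier transform the purified output with respect to the unknown parameter. Each photon adds a symmetric random step to the Fourier variable, which controls all its even moments under any feedback. An explicit multiplier with nonnegative Taylor coefficients turns these moment bounds into the sharp constant.

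**Relation to previous work.** The model, the counting law and the use of a product prior near the boundary come from [11]. The source observable and its moment bound are due to Schubr [10]; we include a short proof.

The local theory of loss estimation is developed in [6, 1, 7]. In particular, Nair [7] shows that all number-diagonal probes of a given mean energy, including single photons, maximize the quantum Fisher information among parallel strategies. The overlap formula for purified loss that we use appears there. Nair and Yen [8] reduce parallel Bayesian problems to number-diagonal probes and observe that the receiver can then learn the pattern of lost photons. Our probe belongs to their class. Zhou, Bash, Guha and Gagatsos [13] report optimality of number states in certain Bayesian problems, with no ancilla and ordinary squared error.

Several general ideas are also borrowed. Quadratic estimation by an observable goes back to Personick [9]. Localization by a pilot sample is standard in quantum local asymptotic normality [5]. Putting the unknown input in superposition is the device of Ambainis [2], and related Fourier and wave-function arguments in metrology appear in [3, 12]. The function $\Phi$ is known in another role, as the minimum mean-square error for a random sign in Gaussian noise [4]. The new contributions are the exact risk over all capped protocols, the attaining measurement and the matching adaptive lower bound.

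Sections 3 and 4 prove the main theorem. Section 5 treats protocols without number coherence, Section 6 treats allocation, and Section 7 treats a mean photon budget.

## 2 Experiment and principal results

For $A\succ0$, let $\rho_A$ be the mixture of $d$-mode coherent states $|Z\rangle$ with $Z\sim\mathrm{CN}(0,A)$. For a nonzero polynomial $f(z)=\sum_{I\in[d]^n}c_Iz_{i_1}\cdots z_{i_n}$ with symmetric coefficient tensor $c$, the target is

$$F_f(A)=\mathbb E|f(Z)|^2,\qquad\text{so that}\qquad F_f(\eta A)=\eta^nF_f(A).\tag{1}$$

A *protocol* starts with $\rho_{\eta A}^{\otimes N}$ and has an arbitrary finite number of rounds. In each round it applies a parameter-independent quantum channel to everything it holds, producing a memory and finitely many signal modes. The signal modes cross the pure-loss channel of transmissivity $\eta$ and return. A final measurement gives a real decision $Y$. The protocol may depend on $a,l,h,d,f,N,M,n$.

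In the *monitored run* of a protocol, the total photon number of each signal is measured projectively just before it enters the channel. We call the protocol an *$M$-photon protocol* if these outcomes sum to at most $M$ almost surely, for every parameter value. The monitored run only defines the cap; the protocol itself is run without monitoring. Thus superpositions of photon numbers, quantum feedback and repeated passes are all allowed, with each pass counted.

Define

$$R^{\rm opt}_{N,M,n}=\sup_{d\ge1}\ \sup_{f\neq0}\ \inf_{M\text{-photon protocols}}\ \sup_{A\succeq aI_d,\ \eta\in[l,h]}\mathbb E_{A,\eta}\Big(\frac{Y}{F_f(A)}-1\Big)^2.\tag{2}$$

Let $R^{\rm deph}_{N,M,n}$ be the same risk when the monitoring is actually performed. Let $R^{\rm cnt}_{N,M,n}$ be the risk studied in [11], where one observes $L\sim\mathrm{Bin}(M,\eta)$ and then measures the source collectively. We call one minus a risk the *gain*. Put

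$$\gamma_l=1+\frac1{la},\qquad d_l=\frac{1-l}{l},\qquad x=\gamma_l\frac{n^2}N,\qquad y=d_l\frac{n^2}M,\tag{3}$$

and, with $G$ standard normal throughout,

$$\Phi(v)=e^{-v/2}\,\mathbb E\operatorname{sech}(\sqrt v\,G),\qquad v\ge0.\tag{4}$$

**Theorem 2.1** (Exact risk over all $M$-photon protocols). *Fix $0<l<h<1$. Then*

$$\lim_{n\to\infty}\ \sup_{a>0,\ N,M\ge1}\Big|R^{\rm opt}_{N,M,n}-\big(1-e^{-x}\Phi(y)\big)\Big|=0.\tag{5}$$

*The upper bound is attained by one-round ancilla-assisted protocols that use at most $M$ signal modes, put at most one photon in each, and measure the source separately.*

In particular, if $a$ is fixed, $n^2/N\to\kappa_s$ and $n^2/M\to\kappa_c$, the risk tends to $1-e^{-\gamma_l\kappa_s}\Phi(d_l\kappa_c)$.

**Theorem 2.2** (Calibration without number coherence). *Fix $0<l<h<1$. For all $a>0$ and positive integers $N,M,n$, we have $R^{\rm deph}_{N,M,n}=R^{\rm cnt}_{N,M,n}$. Moreover,*

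$$\lim_{n\to\infty}\ \sup_{a>0,\ N,M\ge1}\Big|R^{\rm cnt}_{N,M,n}-\big(1-e^{-x-y}\big)\Big|=0.\tag{6}$$

For fixed $a$, (6) is [11, Theorem 2.1]. The next statement compares the two laws.

**Proposition 2.3** (The calibration factor). *The function $\Phi$ is continuous and strictly decreasing, and for $v>0$,*

$$e^{-v}<\frac{e^{-v/2}}{\sqrt{1+v}}\le\Phi(v)\le e^{-v/2}.\tag{7}$$

*As $v\to0$, $\Phi(v)=1-v+v^2-\frac53v^3+O(v^4)$. As $v\to\infty$, $\Phi(v)\sim\sqrt{\pi/(2v)}\,e^{-v/2}$.*

*Proof.* Both factors in (4) are continuous and strictly decreasing. The bounds follow from $e^{-t^2/2}\le\operatorname{sech}t\le1$ and $1+v<e^v$. The expansion follows from $\operatorname{sech}t=1-t^2/2+5t^4/24-61t^6/720+O(t^8)$, which holds on all of $\mathbb R$. Finally,

$$\sqrt{2\pi v}\,e^{v/2}\Phi(v)=\int e^{-t^2/(2v)}\operatorname{sech}t\,dt\longrightarrow\pi.\qquad\square$$

The limiting expressions extend continuously to $(x,y)\in[0,\infty]^2$. By compactness, it suffices to prove each uniform statement along sequences with

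$$n\to\infty,\qquad x\to x_\infty\in[0,\infty],\qquad y\to y_\infty\in[0,\infty].$$

We work along such a sequence from now on. The quantities $a,N,M$ may all vary with $n$.

## 3 An attaining protocol and its uniform risk

### 3.1 The source statistic

Let $b_{i,r}$ annihilate mode $i$ of copy $r$, and write $N^{\overline n}=N(N+1)\cdots(N+n-1)$. The observable of [10] is

$$T_f=\frac{n!}{N^{\overline n}}\sum_{\boldsymbol r\in[N]^n}C_{\boldsymbol r}^\dagger C_{\boldsymbol r},\qquad C_{\boldsymbol r}=\sum_Ic_I\prod_{j=1}^nb_{i_j,r_j}.$$

It is a direct sum of Hermitian matrices on the total-number sectors. Let $\widehat F$ be the outcome of measuring it.

**Lemma 3.1** (Source moments [10]). *In the state $\rho_B^{\otimes N}$ with $B\succeq laI$,*

$$\mathbb E\widehat F=F_f(B),\qquad \mathbb E\widehat F^2\le e^xF_f(B)^2.$$

*Proof.* Put $u=(B^{1/2})^{\otimes n}\bar c$. Wick's theorem gives $F_f(B)=n!\|u\|^2$ and

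$$\sum_{\boldsymbol r}\langle C_{\boldsymbol r}^\dagger C_{\boldsymbol r}\rangle=\sum_{\sigma\in\mathfrak S_n}N^{\operatorname{cyc}\sigma}\|u\|^2=N^{\overline n}\|u\|^2.$$

This proves unbiasedness.

The pairings in $\sum_{\boldsymbol r,\boldsymbol r'}\langle C_{\boldsymbol r}^\dagger C_{\boldsymbol r}C_{\boldsymbol r'}^\dagger C_{\boldsymbol r'}\rangle$ are indexed by $\sigma\in\mathfrak S_{2n}$, with annihilator $j$ paired to creator $\sigma(j)$. The contraction is $B+I$ if $j\le n<\sigma(j)$, and $B$ otherwise. Let $k(\sigma)$ count contractions of the first kind. The pairing contributes $N^{\operatorname{cyc}\sigma}\langle u\otimes u,X_\sigma(u\otimes u)\rangle$, where $X_\sigma$ is a permutation of tensor factors followed by $I+B^{-1}$ on $k(\sigma)$ factors. Its modulus is at most $N^{\operatorname{cyc}\sigma}\gamma_l^{k(\sigma)}\|u\|^4$.

Every contribution equals this bound when $d=1$ and $B=la$, so that case maximizes the relative second moment. There $T_f$ is proportional to the $n$th falling factorial of the total photon count, whose $j$th factorial moment is $N^{\overline j}(la)^j$. The product formula for falling factorials now gives

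$$\frac{\mathbb E\widehat F^2}{F_f(B)^2}\le\sum_{j=0}^n\binom nj^2j!\,\frac{N^{\overline{2n-j}}}{(N^{\overline n})^2(la)^j}\le\frac{N^{\overline{2n}}}{(N^{\overline n})^2}\sum_{j\ge0}\frac1{j!}\Big(\frac{n^2}{Nla}\Big)^j\le e^{n^2/N}e^{n^2/(Nla)}.\qquad\square$$

Let $\widehat\beta$ be an independent estimate of $\eta^{-n}$, and put $Y=e^{-x}\widehat F\widehat\beta$. Expanding the square and using (1) and Lemma 3.1 gives, for all $d,f$ and admissible $A,\eta$,

$$1-\mathbb E\Big(\frac Y{F_f(A)}-1\Big)^2\ge e^{-x}\Big[1-\mathbb E(\eta^n\widehat\beta-1)^2\Big].\tag{8}$$

It remains to construct $\widehat\beta$.

### 3.2 An observable for Gaussian wave packets

For $v>0$ define the real kernels

$$\Gamma_v(t,t')=e^{-(t-t')^2/(8v)},\qquad H_v(t,t')=e^{(t+t'-v)/2}\,\Gamma_v(t,t')\,\mathbb E\operatorname{sech}\Big(\sqrt v\,G+\frac{t-t'}2\Big).$$

Both are symmetric, since $\operatorname{sech}$ is even. The second will supply the matrix elements of our observable.

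**Lemma 3.2** (Risk on a finite grid). *Restrict both kernels to a finite set $\Theta\subset\mathbb R$. Then $\Gamma_v$ is invertible, and for $t\in\Theta$,*

$$e^{-2t}(H_v\Gamma_v^{-1}H_v)(t,t)-2e^{-t}H_v(t,t)+1\le1-\Phi(v).\tag{9}$$

*Proof.* In $L^2(\mathbb R)$ put

$$\psi_t(z)=(2\pi v)^{-1/4}e^{-(z-t)^2/(4v)},\qquad \chi_t(z)=e^t\big(1+\tanh(z-t-v)\big)\psi_t(z).$$

The product $\psi_t\psi_{t'}$ is $\Gamma_v(t,t')$ times the $N((t+t')/2,v)$ density. The $\psi_t$ are linearly independent, so their Gram matrix $\Gamma_v$ is invertible.

We use $1+\tanh z=e^z\operatorname{sech}z$ and the tilting identity

$$\mathbb E[e^Z\varphi(Z)]=e^{\mu-v/2}\,\mathbb E\varphi(\mu+\sqrt v\,G),\qquad Z\sim N(\mu-v,v).$$

With $\mu=(t'-t)/2$ they give $\langle\psi_{t'},\chi_t\rangle=H_v(t',t)$. With $\mu=0$ they give

$$e^{-2t}\|\chi_t\|^2=e^{-v/2}\,\mathbb E\big[e^{\sqrt vG}\operatorname{sech}^2(\sqrt v\,G)\big]=\Phi(v),$$

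by symmetry of $G$. The number $(H_v\Gamma_v^{-1}H_v)(t,t)$ is the squared norm of the projection of $\chi_t$ onto the span of $\{\psi_{t'}:t'\in\Theta\}$. It is therefore at most $e^{2t}\Phi(v)$. Since $H_v(t,t)=e^t\Phi(v)$, (9) follows. $\square$

### 3.3 A probe with pure conditional output

For an integer $m\ge0$, define the unit vector

$$\zeta_{m,\eta}=\sum_{j\ge0}\Big[\binom{m+j}{j}\eta^j(1-\eta)^{m+1}\Big]^{1/2}|j\rangle.\tag{10}$$

The negative-binomial series gives

$$\langle\zeta_{m,\eta},\zeta_{m,\eta'}\rangle=\Big(\frac{\sqrt{(1-\eta)(1-\eta')}}{1-\sqrt{\eta\eta'}}\Big)^{m+1}=\operatorname{sech}^{m+1}\big(\operatorname{artanh}\sqrt\eta-\operatorname{artanh}\sqrt{\eta'}\big).\tag{11}$$

Take $M_1$ signal modes and $M_1$ ancilla qubits. For $S\subset[M_1]$, let $|S\rangle$ have one excitation at each position of $S$. Let $\mathcal I$ consist of the largest $\lceil M_1^{3/4}\rceil$ integers in $[M_1]$. The probe is

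$$\Omega=|\mathcal I|^{-1/2}\sum_{k\in\mathcal I}\binom{M_1}{k}^{-1/2}\sum_{|S|=k}|S\rangle_{\rm anc}|S\rangle_{\rm sig}.$$

**Lemma 3.3** (Conditional output). *A parameter-independent operation on the output of $\Omega$ produces an integer $m$ and a pure state $\widetilde\zeta_{m,\eta}$. As $M_1\to\infty$,*

$$m/M_1\to1-\eta,\qquad\|\widetilde\zeta_{m,\eta}-\zeta_{m,\eta}\|\to0$$

*in probability, uniformly in $\eta\in[l,h]$.*

*Proof.* Measure only the set $S'$ of positions at which ancilla and signal differ, and put $m=|S'|$. This is the set of photons held by the environment, so the conditional state is pure. The law of $m$ is obtained by drawing $k$ uniformly from $\mathcal I$ and then $m\sim\mathrm{Bin}(k,1-\eta)$.

Identify $|j\rangle$ with the normalized sum of the vectors $|S\rangle|S\setminus S'\rangle$ over $S\supset S'$ with $|S|=m+j$. Before normalization, the conditional state has nonnegative amplitude on $|j\rangle$ with square

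$$\frac{\mathbf 1\{m+j\in\mathcal I\}}{|\mathcal I|}\,\frac{\binom{M_1-m}{j}}{\binom{M_1}{m+j}}\,\eta^j(1-\eta)^m=\frac{\mathbf 1\{m+j\in\mathcal I\}}{|\mathcal I|\binom{M_1}{m}}\binom{m+j}{j}\eta^j(1-\eta)^m.$$

Thus $\widetilde\zeta_{m,\eta}$ is the normalized restriction of (10) to $m+j\in\mathcal I$.

Given $(k,m)$, draw $j$ from the squared amplitudes in (10) and put $k'=m+j$. Then

$$\mathbb E\big[1-\langle\widetilde\zeta_{m,\eta},\zeta_{m,\eta}\rangle^2\big]=\Pr(k'\notin\mathcal I).$$

The conditional mean of $k'$ is $(m+\eta)/(1-\eta)$, and its conditional variance is $(m+1)\eta/(1-\eta)^2$. Hence $\mathbb E(k'-k)^2=O(M_1)$ uniformly. The probability that $k$ lies within $M_1^{5/8}$ of an end of $\mathcal I$ is $O(M_1^{-1/8})$. By Chebyshev's inequality, $\Pr(|k'-k|>M_1^{5/8})=O(M_1^{-1/4})$. This proves the second limit. The first follows from the binomial law and $k/M_1\to1$. $\square$

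### 3.4 Localization and the upper bound

Fix $v,\varepsilon>0$, and put $M_0=\lceil\varepsilon n^2\rceil$ and $M_1=\lceil d_ln^2/v\rceil$. In one round, send $M_0$ single photons and the probe $\Omega$. We show that

$$\limsup_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{\eta\in[l,h]}\mathbb E(\eta^n\widehat\beta-1)^2\le1-\Phi(v),\tag{12}$$

where the infimum is over measurements of the output.

Let $\widehat\eta$ be the transmitted fraction of the $M_0$ single photons, projected onto $[l,h]$. Put $\theta=n\log(\widehat\eta/\eta)$. Since $|\theta|\le n|\widehat\eta-\eta|/l$, Hoeffding's inequality gives

$$\Pr(|\theta|\ge t)\le2e^{-2\varepsilon l^2t^2}.\tag{13}$$

Fix $K,\delta>0$ and a finite $\delta$-net $\Theta\subset[-K,K]$. After obtaining $\widehat\eta$ and $m$, the receiver defines, for large $n$,

$$\zeta_t=\zeta_{m,\widehat\eta e^{-t/n}}\quad(|t|\le K),\qquad \widehat v=\frac{n^2(1-\widehat\eta)^2}{(m+1)\widehat\eta}.$$

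The vectors $\zeta_t$, $t\in\Theta$, are linearly independent by the Vandermonde determinant. Let $O$ be the self-adjoint operator on their span with $\langle\zeta_t,O\zeta_{t'}\rangle=H_{\widehat v}(t,t')$, extended by zero. Measure $O$, project the outcome onto $[e^{-K},e^K]$ to obtain $z$, and report $\widehat\beta=\widehat\eta^{-n}z$. The loss is $(ze^{-\theta}-1)^2$.

To bound the supremum in (12), it suffices to consider sequences $\eta\to\eta_*\in[l,h]$. Lemma 3.3 gives, in probability,

$$\widehat v\to v_*=\frac{v(1-\eta_*)}{d_l\eta_*}\in\Big[\frac{v(1-h)}{d_lh},\,v\Big].$$

The derivative of $\operatorname{artanh}\sqrt\eta$ with respect to $\log\eta$ is $\sqrt\eta/(2(1-\eta))$. So (11) gives $\langle\zeta_t,\zeta_{t'}\rangle\to\Gamma_{v_*}(t,t')$ in probability, uniformly on $[-K,K]^2$.

If $\widehat\Gamma$ is the Gram matrix on $\Theta$, then for $t\in\Theta$,

$$\|(e^{-t}O-1)\zeta_t\|^2=e^{-2t}(H_{\widehat v}\widehat\Gamma^{-1}H_{\widehat v})(t,t)-2e^{-t}H_{\widehat v}(t,t)+1.$$

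By continuity and Lemma 3.2, this is at most $1-\Phi(v_*)+o_P(1)\le1-\Phi(v)+o_P(1)$. Projecting the outcome onto $[e^{-K},e^K]$ only reduces this loss.

On $|\theta|\le K$, the actual state is within $o_P(1)$ of $\zeta_\theta$. That vector is within $\delta/(2\sqrt{v_*})+o_P(1)$ of $\zeta_t$ for a nearest grid point $t$. On this event the loss is at most $e^{4K}$ and is $2e^{4K}$-Lipschitz in $\theta$. The conditional risk is therefore at most $1-\Phi(v)+C_K\delta+o_P(1)$, where $C_K$ depends only on $K,v,l,h$.

On $|\theta|>K$ the loss is at most $e^{4|\theta|}$. By (13), its contribution tends to zero as $K\to\infty$, uniformly in $n$ and $\eta$. Apply bounded convergence on $|\theta|\le K$, then let $\delta\to0$ and $K\to\infty$. This proves (12).

If $y_\infty<\infty$, take any $v>y_\infty$ and choose $\varepsilon$ so that $M_0+M_1\le M$ for large $n$. Combine (8) with (12), and let $v\downarrow y_\infty$. If $y_\infty=\infty$, use $Y=0$. This proves the upper half of Theorem 2.1.

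## 4 A Fourier bound gives the matching lower

### 4.1 Separating the source

Take $d=1$ and $f(z)=z^n$, and write $s=\eta A$. Up to a known constant, the target is $s^n\eta^{-n}$.

Choose $0<\Delta<x_\infty$ and $0<v<y_\infty$. If either limit is zero, set the corresponding number to zero. Fix $l<\eta_0<\eta_+<h$ so close to $l$ that, with $s_0=a\eta_+$ and $n$ large,

$$\Big(1+\frac1{s_0}\Big)\frac{n^2}N\ge\frac{l}{\eta_+}\,x\ge\Delta,\qquad \frac{1-\eta_0}{\eta_0}\,\frac{n^2}M\ge v.\tag{14}$$

Any product prior on $s\ge s_0$ and $\eta\in[l,\eta_+]$ is feasible, because $A=s/\eta\ge a$.

**Lemma 4.1** (A finite ladder prior). *Let $P_0,\dots,P_J$ be positive probability mass functions with positive targets $\alpha_0,\dots,\alpha_J$. Suppose that, pointwise for $0<i<J$,*

$$\Big(\frac{\alpha_{i-1}}{\alpha_i}\Big)^2\frac{P_i^2}{P_{i-1}P_{i+1}}\le\varrho.\tag{15}$$

*Under the uniform prior on $i$, let $\mu_j$ be the posterior mean of $\alpha_i^{-j}$, and put $r=\mu_1^2/\mu_2\le1$. Then $\mathbb E(r-\varrho)_+\le5/\sqrt J$.*

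*Proof.* We may assume $\varrho\le1$. The posterior weights $\pi_i$ also satisfy (15). Hence Cauchy–Schwarz gives

$$\sum_{0<i<J}\frac{\pi_i}{\alpha_i}\le\sqrt\varrho\sum_{0<i<J}\sqrt{\pi_{i+1}}\,\frac{\sqrt{\pi_{i-1}}}{\alpha_{i-1}}\le\sqrt{\varrho\mu_2}.$$

With $b=\pi_0+\pi_J$, the two remaining terms of $\mu_1$ sum to at most $\sqrt{b\mu_2}$. Thus $r\le(\sqrt\varrho+\sqrt b)^2\le\varrho+3\sqrt b$. Finally, $\mathbb Eb=2/(J+1)$. $\square$

The state $\rho_s^{\otimes N}$ is a mixture of number states $|\boldsymbol\nu\rangle$ with weights $(1-q)^Nq^{|\boldsymbol\nu|}$, where $q=s/(1+s)$. Fix $J$, and define $s_0,\dots,s_J$ by

$$q_i=q_0e^{i\omega},\qquad\omega=\frac{\Delta}{n(1+s_0)}.$$

Then, uniformly in $s_0>0$,

$$\frac{s_0}{s_i}=1-(1+s_0)(1-e^{-i\omega})=1-\frac{i\Delta}n+O(n^{-2}).$$

So the $s_i$ are well defined for large $n$, and $\alpha_i=s_i^n$ satisfies $\alpha_i/\alpha_{i-1}\to e^\Delta$. By (14), the laws $P_i$ of $\boldsymbol\nu$ satisfy

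$$\frac{P_i^2}{P_{i-1}P_{i+1}}=\big[1-2s_i(1+s_i)(\cosh\omega-1)\big]^{-N}=\Big[1-\frac{(1+o(1))\Delta^2}{n^2(1+1/s_0)}\Big]^{-N}\le e^{\Delta+o(1)}.$$

Thus (15) holds with $\varrho=e^{-\Delta}+o(1)$.

Give $s$ this ladder prior, and give $\eta$ any independent prior on $[l,\eta_+]$. Consider a protocol of finite Bayes risk. Conditional on $\boldsymbol\nu$, it starts in the parameter-free state $|\boldsymbol\nu\rangle$, and $s$ is independent of $(\eta,Y)$. Its conditional gain is

$$\mathbb E\big[2\mu_1\eta^nY-\mu_2\eta^{2n}Y^2\mid\boldsymbol\nu\big]=r\,\mathcal G_{\boldsymbol\nu}.$$

Here $\mathcal G_{\boldsymbol\nu}\le1$ is the Bayes gain of the decision $\mu_2Y/\mu_1$ for the target $\eta^{-n}$. Writing $\mathcal G^+=\max(\mathcal G,0)$, Lemma 4.1 gives

$$\text{Bayes gain}\le e^{-\Delta}\,\mathbb E\,\mathcal G_{\boldsymbol\nu}^++\frac5{\sqrt J}+o(1).\tag{16}$$

Every $\boldsymbol\nu$ has positive probability, so a photon cap holds for each conditional protocol. We have reduced the problem to estimating $\eta^{-n}$ with no source.

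### 4.2 The Fourier law of an adaptive protocol

Write $\eta=\cos^2\phi$ and $\eta_0=\cos^2\phi_0$, with angles in $(0,\pi/2)$. Set

$$\phi=\phi_0+\theta/\lambda,\qquad\lambda=2n\tan\phi_0.$$

Fix a real $g\in C_c^\infty(-1,1)$ with $\int g^2=1$. Give $\theta$ the prior density $g_n^2$, where $g_n(\theta)=n^{-1/8}g(n^{-1/4}\theta)$. For large $n$, this prior has $\eta\in[l,\eta_+]$. Taylor expansion on its support, and (14), give

$$(\eta_0/\eta)^n=e^\theta\big(1+O(n^{-1/2})\big),\qquad \frac M{\lambda^2}\le\frac1{4v}.\tag{17}$$

The second inequality is void if $v=0$.

The loss channel has an isometric dilation $D_\phi$, the second quantization of the one-photon map $u\mapsto(u\cos\phi,u\sin\phi)$. Let $\Pi_k$ project onto $k$ signal photons. Then

$$D_{\phi'}^\dagger D_\phi=\sum_k\cos^k(\phi-\phi')\,\Pi_k,\qquad D_\phi\Pi_k=\sum_{m=0}^k\binom km^{1/2}\cos^{k-m}\phi\,\sin^m\phi\;E_{k,m}\Pi_k.\tag{18}$$

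Each $E_{k,m}$ is a parameter-free isometry that leaves $m$ photons in the environment.

Purify all operations of the protocol and dilate its final measurement. The final state is then

$$\psi_\theta=W_{T,\phi}\cdots W_{1,\phi}\,\xi,\qquad W_{t,\phi}=U_tD_\phi.$$

The unit vector $\xi$ and the isometries $U_t$ are parameter-free. Each round has a fresh environment on which no later operation acts. The decision is the spectral measurement of a parameter-free self-adjoint operator $Y$.

Put $\Psi(\theta)=g_n(\theta)\psi_\theta$, and let $\widehat\Psi(p)=(2\pi)^{-1/2}\int e^{-ip\theta}\Psi(\theta)\,d\theta$. The *Fourier law* of the protocol is the probability measure

$$w(dp)=\|\widehat\Psi(p)\|^2\,dp.$$

Let $P$ have density $|\widehat g_n|^2$. Independently, let $S_k$ be a sum of $k$ independent fair steps $\pm1/\lambda$.

**Lemma 4.2** (Domination by a random walk). *For an $M$-photon protocol and every integer $j\ge1$,*

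$$\int p^{2j}\,w(dp)\le\mathbb E(P+S_M)^{2j}.$$

*Proof.* We first describe the remaining budget by nested subspaces. For an integer $q$, let $\mathcal K_t(q)$ be the closed subspace of vectors annihilated by every product

$$W_{T,\phi_T}\Pi_{k_T}\cdots W_{t,\phi_t}\Pi_{k_t}\qquad\text{with }k_t+\dots+k_T>q.$$

The kernel of each product is independent of the angles in $(0,\pi/2)$. Indeed, the second formula in (18) expands it as a sum of parameter-free operators with positive coefficients. Their ranges are mutually orthogonal, since they have different environment counts.

The spaces $\mathcal K_t(q)$ increase with $q$, vanish for $q<0$, and are invariant under the projections $\Pi_k$ of round $t$. They satisfy

$$W_{t,\phi}\Pi_k\mathcal K_t(q)\subset\mathcal K_{t+1}(q-k).$$

For $q\ge0$, $\mathcal K_{T+1}(q)$ is the whole space. The photon cap says exactly that $\xi\in\mathcal K_1(M)$.

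Let $\Psi_t(\theta)\in\mathcal K_t(M)$ be $g_n(\theta)$ times the state before the $t$th channel use, with $\Psi_{T+1}=\Psi$. Let $\Psi_{t,q}$ be its component in $\mathcal K_t(q)\ominus\mathcal K_t(q-1)$. Put $V_q(p)=\mathbb E(p+S_q)^{2j}$, which increases with $q$ by Jensen's inequality. Define

$$\mathcal E_t=\sum_{q=0}^M\int V_q(p)\,\|\widehat\Psi_{t,q}(p)\|^2\,dp.$$

Then $\mathcal E_1\le\mathbb E(P+S_M)^{2j}$ and $\mathcal E_{T+1}=\int p^{2j}\,dw$. It remains to show $\mathcal E_{t+1}\le\mathcal E_t$.

Write $\Psi_{t+1}=\sum_{0\le k\le q\le M}\Lambda_{q,k}$, where $\Lambda_{q,k}(\theta)=W_{t,\phi}\Pi_k\Psi_{t,q}(\theta)$. By (18),

$$\langle\Lambda_{q',k'}(\theta'),\Lambda_{q,k}(\theta)\rangle=\delta_{qq'}\delta_{kk'}\,\mathbb E e^{i(\theta-\theta')S_k}\,\langle\Pi_k\Psi_{t,q}(\theta'),\Pi_k\Psi_{t,q}(\theta)\rangle.$$

For each $p$, the vectors $\widehat\Lambda_{q,k}(p)\in\mathcal K_{t+1}(q-k)$ are therefore mutually orthogonal, and

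$$\|\widehat\Lambda_{q,k}(p)\|^2=\mathbb E\,\|\Pi_k\widehat\Psi_{t,q}(p-S_k)\|^2.\tag{19}$$

Orthogonality also gives, for each integer $b\ge0$,

$$\operatorname{dist}\big(\widehat\Psi_{t+1}(p),\mathcal K_{t+1}(b)\big)^2\le\sum_{q-k>b}\|\widehat\Lambda_{q,k}(p)\|^2.$$

Summation by parts now yields, at each $p$,

$$\sum_qV_q\|\widehat\Psi_{t+1,q}\|^2=V_0\|\widehat\Psi_{t+1}\|^2+\sum_{b=0}^{M-1}(V_{b+1}-V_b)\operatorname{dist}\big(\widehat\Psi_{t+1},\mathcal K_{t+1}(b)\big)^2\le\sum_{q,k}V_{q-k}\|\widehat\Lambda_{q,k}\|^2.$$

Integrate, and use (19) and $\mathbb EV_{q-k}(p+S_k)=V_q(p)$. The right side becomes $\mathcal E_t$. $\square$

Every moment of $P$ tends to zero, because $P$ is $n^{-1/4}$ times a fixed variable with a rapidly decreasing density. The even moments of a sum of fair signs are at most those of a Gaussian with the same variance. For $v>0$, Minkowski's inequality and (17) therefore give

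$$\int p^{2j}\,w(dp)\le\mathbb E\Big(\frac G{2\sqrt v}\Big)^{2j}+o(1)\tag{20}$$

for each fixed $j$, uniformly over $M$-photon protocols.

### 4.3 A sharp multiplier

The next lemma does not use the photon cap.

**Lemma 4.3** (Gain and the Fourier law). *Let $C$ be an odd real polynomial, and suppose $w$ has a finite moment of order $2\deg C$. The Bayes gain $\mathcal G$ for the target $\eta^{-n}$ satisfies*

$$\mathcal G^+\le\int\big|1+C(ip-\tfrac12)\big|^2\,w(dp)+O(n^{-1/2}).\tag{21}$$

*The error constant depends only on $\eta_0$.*

*Proof.* We may assume the Bayes risk is at most one. Rescale the decision by $\eta_0^n$. By (17) and Minkowski's inequality, replacing the target $(\eta_0/\eta)^n$ by $e^\theta$ raises the risk by $O(n^{-1/2})$. Projecting the decision onto a compact interval containing the range of $e^\theta$ only lowers it. So we may take $Y$ bounded. The gain for the target $e^\theta$ is

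$$2\langle Ye^{-\theta}\Psi,\Psi\rangle-\|Ye^{-\theta}\Psi\|^2,$$

with inner products in the vector-valued space $L^2(d\theta)$.

The function $\Xi=e^{-\theta/2}\Psi$ has compact support and $\deg C$ derivatives in $L^2$. The operator $C(\partial_\theta)$ is antisymmetric and commutes with $Y$. Hence

$$0=\operatorname{Re}\langle Y\Xi,C(\partial_\theta)\Xi\rangle=\operatorname{Re}\langle Ye^{-\theta}\Psi,C(\partial_\theta-\tfrac12)\Psi\rangle.$$

Add twice this quantity to the gain and complete the square. The gain is at most $\|(1+C(\partial_\theta-\frac12))\Psi\|^2$, which equals the integral in (21) by Plancherel's theorem. $\square$

For $u>0$ let $X\sim N(0,2u)$, and define

$$C_u(z)=e^{-uz^2}\,\mathbb E[\sinh(zX)\tanh X],\qquad Q_u(p)=\big|1+C_u(ip-\tfrac12)\big|^2\quad(p\in\mathbb R).$$

**Lemma 4.4** (The extremal multiplier). *The function $C_u$ is odd and entire, has real Taylor coefficients, and satisfies $|C_u(z)|\le e^{u|z|^2}$. The function $Q_u$ is an everywhere convergent power series in $p^2$ with nonnegative coefficients, and*

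$$\mathbb E\,Q_u\Big(\frac G{2\sqrt u}\Big)=\Phi(u).\tag{22}$$

*Proof.* The bound $|\sinh(zX)|\le\cosh(X\operatorname{Re}z)$ gives $|C_u(z)|\le e^{u(\operatorname{Im}z)^2}$. The other properties of $C_u$ are immediate.

Since $\mathbb Ee^{zX}=e^{uz^2}$ and $X$ is symmetric, $1+C_u(z)=e^{-uz^2}\mathbb E[e^{zX}(1+\tanh X)]$. Therefore

$$Q_u(p)=e^{2up^2-u/2}\,\big|\mathbb E[e^{ipX}e^{X/2}\operatorname{sech}X]\big|^2.\tag{23}$$

The variable $G/(2\sqrt u)$ has density $\sqrt{2u/\pi}\,e^{-2up^2}$. By Plancherel's theorem, the left side of (22) is

$$e^{-u/2}\sqrt{\frac{2u}\pi}\;\frac1{2u}\int e^{-t^2/(2u)}e^t\operatorname{sech}^2t\,dt=\frac{e^{-u/2}}{\sqrt{2\pi u}}\int e^{-t^2/(2u)}\operatorname{sech}t\,dt=\Phi(u).$$

For the signs of the coefficients, put $\beta_k=4/((2k-1)\pi)^2$. The classical product formulas give

$$\frac{\cosh(t/2)}{\cosh t}=\prod_{k\ge1}\frac{1+\beta_kt^2/4}{1+\beta_kt^2},\qquad \frac{\sinh(t/2)}{\cosh t}=\frac t2\prod_{k\ge1}\frac{1+t^2/(2k\pi)^2}{1+\beta_kt^2}.$$

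Each factor has the form $(1+\alpha t^2)/(1+\beta t^2)$ with $0<\alpha<\beta$. It equals $\mathbb Ee^{-\tau t^2}$, where $\tau$ is zero with probability $\alpha/\beta$ and otherwise exponential with mean $\beta$. Since $\sum\beta_k<\infty$, summing independent variables of this kind gives finite $\tau_1,\tau_2\ge0$ with

$$e^{t/2}\operatorname{sech}t=\mathbb Ee^{-\tau_1t^2}+\frac t2\,\mathbb Ee^{-\tau_2t^2}.$$

Put $Z_i=(1+4u\tau_i)^{-1}\in(0,1]$. Evaluating the Gaussian integrals in (23) gives

$$e^{u/2}Q_u(p)=\Big(\mathbb E\big[Z_1^{1/2}e^{u(1-Z_1)p^2}\big]\Big)^2+u^2p^2\Big(\mathbb E\big[Z_2^{3/2}e^{u(1-Z_2)p^2}\big]\Big)^2.$$

Both expectations are everywhere convergent power series in $p^2$ with nonnegative coefficients. $\square$

### 4.4 Completion of the lower bound

Suppose $v>0$. Take any sequence of $M$-photon protocols without a source, with gains $\mathcal G_n$ and Fourier laws $w_n$. Pass to a subsequence realizing $\limsup\mathcal G_n^+$. By (20), a further subsequence of $w_n$ converges weakly, with all moments, to a law $w_\infty$. Its even moments are at most those of $G/(2\sqrt v)$. In particular, $\int e^{bp^2}dw_\infty<\infty$ for $b<2v$.

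Fix $0<u<v$. For every Taylor polynomial $C$ of $C_u$, Lemma 4.3 gives

$$\limsup\mathcal G_n^+\le\int\big|1+C(ip-\tfrac12)\big|^2\,dw_\infty.$$

Choose $\vartheta>1$ with $u\vartheta^2<v$. Cauchy's estimate on the circle of radius $\vartheta|z|$ bounds all these polynomials by $\vartheta(\vartheta-1)^{-1}e^{u\vartheta^2|z|^2}$. At $z=ip-\frac12$, the square of this bound is $w_\infty$-integrable. Dominated convergence and Lemma 4.4 now yield

$$\limsup\mathcal G_n^+\le\int Q_u\,dw_\infty\le\mathbb E\,Q_u\Big(\frac G{2\sqrt u}\Big)=\Phi(u).$$

The middle inequality compares even moments term by term. Letting $u\uparrow v$ shows that $\mathcal G^+\le\Phi(v)+o(1)$ uniformly over $M$-photon protocols. This bound is trivial when $v=0$.

Insert it into (16). The minimax gain is at most the best Bayes gain, so

$$\limsup\,(1-R^{\rm opt}_{N,M,n})\le e^{-\Delta}\Phi(v)+5/\sqrt J.$$

Let $J\to\infty$, $\Delta\to x_\infty$ and $v\to y_\infty$. This completes the proof of Theorem 2.1. $\square$

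## 5 Number coherence and the comparison with counting

We prove Theorem 2.2. Sending and counting $M$ single photons is unaffected by monitoring, so $R^{\rm deph}\le R^{\rm cnt}$.

Conversely, suppose the signal has exactly $k$ photons. By (18), the loss channel then draws $m\sim\mathrm{Bin}(k,1-\eta)$ and applies a parameter-free channel determined by $(k,m)$. Given $L\sim\mathrm{Bin}(M,\eta)$, arrange $L$ ones and $M-L$ zeros in uniformly random order. This produces $M$ independent Bernoulli trials.

Simulate a monitored protocol by using the next $k$ trials whenever the monitor reports $k$. The cap ensures that the trials almost surely suffice. Conditional on $L$, the simulation is a parameter-free measurement of the source. Hence $R^{\rm cnt}\le R^{\rm deph}$.

For the upper bound in (6) we use [11, Lemma 3.1]. It states that if $n\to\infty$ with $n^2/M$ bounded, then $W=\eta^n\prod_{j=1}^n(M+j)/(L+j)$ satisfies, uniformly in $\eta\in[l,h]$,

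$$\mathbb EW=1+o(1),\qquad\mathbb EW^2=\exp\Big(\frac{n^2}M\,\frac{1-\eta}\eta\Big)+o(1).$$

The estimate $\widehat\beta=e^{-y}\prod_{j}(M+j)/(L+j)$ thus has gain at least $e^{-y}-o(1)$, and (8) applies. If $y_\infty=\infty$, use $Y=0$.

For the lower bound keep the choices in (14). Give $\eta$ the uniform prior on $\eta_0,\dots,\eta_J$, where

$$\operatorname{logit}\eta_i=\operatorname{logit}\eta_0-i\omega',\qquad\omega'=\frac{v}{n(1-\eta_0)}.$$

These points lie in $[l,\eta_+]$ for large $n$, and $(\eta_{i-1}/\eta_i)^n\to e^v$. Their binomial laws satisfy

$$\frac{P_i^2}{P_{i-1}P_{i+1}}=\big[1+2\eta_i(1-\eta_i)(\cosh\omega'-1)\big]^M\le e^{v+o(1)}.$$

Given $L$, the gain of any decision for $\eta^{-n}$ is at most the posterior ratio $r$ of Lemma 4.1. That lemma gives $\mathcal G_{\boldsymbol\nu}^+\le e^{-v}+5/\sqrt J+o(1)$. Substitute into (16) and take the limits of Section 4.4. $\square$

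## 6 Allocation and worked resource comparisons

Let one source copy cost $c_s>0$ and one unit of the photon cap cost $c_c>0$.

**Corollary 6.1** (Optimal deterministic allocation). *Fix $a>0$ and $0<l<h<1$. If $n^2/B_n\to\kappa\in(0,\infty)$, then*

$$\inf_{c_sN+c_cM\le B_n}R^{\rm opt}_{N,M,n}\longrightarrow1-\mathcal A(\kappa),\qquad \mathcal A(\kappa)=\max_{0<t<1}e^{-\kappa c_s\gamma_l/t}\,\Phi\Big(\frac{\kappa c_cd_l}{1-t}\Big).$$

*For every such $\kappa$, $\mathcal A(\kappa)>\exp\{-\kappa(\sqrt{c_s\gamma_l}+\sqrt{c_cd_l})^2\}$, which is the gain in [11, Corollary 6.1]. Moreover,*

$$\lim_{\kappa\to\infty}-\frac{\log\mathcal A(\kappa)}\kappa=\Big(\sqrt{c_s\gamma_l}+\sqrt{c_cd_l/2}\Big)^2.$$

*Proof.* By the uniformity in (5), we may maximize $e^{-x}\Phi(y)$ over allocations. Put $\kappa_n=n^2/B_n$ and $t=c_sN/B_n$. Then $x=\kappa_nc_s\gamma_l/t$ and $y\ge\kappa_nc_cd_l/(1-t)$. The function being maximized is jointly continuous for $\kappa>0$ and $t\in[0,1]$, with value zero at both ends. This bounds the limiting gain by $\mathcal A(\kappa)$. Rounding a maximizing allocation attains it.

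The remaining claims follow from (7) and $\min_t\{b/t+b'/(1-t)\}=(\sqrt b+\sqrt{b'})^2$. $\square$

In the large-degree limit, counting needs $y/\log(1/\Phi(y))$ times as many calibration photons as the optimal protocol to reach the same risk. Numerical evaluation of (4) gives the following rounded values.

| $y$ | Counting factor $e^{-y}$ | Optimal factor $\Phi(y)$ | Photon ratio |
|---|---|---|---|
| 1 | 0.368 | 0.450 | 1.25 |
| 2 | 0.135 | 0.231 | 1.36 |
| 4 | 0.018 | 0.069 | 1.49 |

For example, when $x\to0$ and $y\to1$, the limiting risk falls from about $0.632$ to about $0.550$. By Proposition 2.3, the photon ratio tends to $2$ as $y\to\infty$. It tends to $1$ as $y\to0$, in agreement with the Fisher-information optimality of single photons [7].

## 7 Calibration with a mean photon budget

Now require only that the expected total number of signal photons, in the unmonitored run, be at most $M$ for every parameter value. Let $R^{\rm mean}_{N,M,n}$ be the corresponding risk (2).

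**Theorem 7.1** (Mean photon budget). *Fix $0<l<h<1$. As $n\to\infty$, uniformly in $a>0$ and $N,M\ge1$,*

$$e^{-x}\max_{0\le t\le1}t\,\Phi(ty)-o(1)\ \le\ 1-R^{\rm mean}_{N,M,n}\ \le\ \frac{e^{-x}}{1+y}+o(1).\tag{24}$$

*Proof.* Both bounding expressions extend continuously to $[0,\infty]^2$, so we again work along a convergent sequence.

The left inequality is trivial if $y_\infty=\infty$. Otherwise fix $t\in(0,1]$. With probability $t$, run the one-round protocol of Theorem 2.1 with cap $\lfloor M/t\rfloor$. With probability $1-t$, send nothing and report zero. The mean photon number is at most $M$, and the limiting gain is at least $te^{-x_\infty}\Phi(ty_\infty)$.

For the right inequality use the priors of Section 4, with $v>0$; when $v=0$, (16) already suffices. Repeat the derivation of (19), decomposing only by $k$. It gives

$$\|\widehat\Psi_{t+1}(p)\|^2=\sum_k\mathbb E\,\|\Pi_k\widehat\Psi_t(p-S_k)\|^2.$$

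Let $w_{\boldsymbol\nu}$ be the Fourier law of the protocol started in $|\boldsymbol\nu\rangle$, and let $M_{\boldsymbol\nu}$ be its mean photon number averaged over the prior on $\eta$. Since $\mathbb E(p+S_k)^2=p^2+k/\lambda^2$, summing over rounds gives

$$\int p^2\,dw_{\boldsymbol\nu}=\mathbb EP^2+M_{\boldsymbol\nu}/\lambda^2,\qquad\mathbb EM_{\boldsymbol\nu}\le M.$$

Apply Lemma 4.3 with $C(z)=bz$, which is a bound of van Trees type (compare [12]). Averaging over $\boldsymbol\nu$ and using (17) gives

$$\mathbb E\,\mathcal G_{\boldsymbol\nu}^+\le\Big(1-\frac b2\Big)^2+\frac{b^2}{4v}+o(1).$$

At $b=2v/(1+v)$ the right side is $1/(1+v)+o(1)$. The derivation of (16) did not use the cap, so (16) completes the proof. $\square$

For small $y$, the two calibration factors in (24) differ by at most $\frac23y^3+O(y^4)$. Relaxing the cap therefore cannot improve the expansion $1-y+y^2$, whereas counting gives $1-y+y^2/2$. For large $y$ both factors are of order $1/y$, so the exponential decay in Theorem 2.1 is specific to the hard cap. We do not determine the exact limit under a mean budget.
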